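\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\pr}{{\rm pr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\iv}{\mathbb{I}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Ave}{{\rm Ave}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf Permutation tests of causal effects with interference,
for every design and exposure mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units interfere, their exposures are dependent and cannot in general be
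permuted. In some symmetric designs, a random choice of focal units is known to
make permutation valid again. We show that symmetry is unnecessary. For every
design and exposure mapping, we construct a conditioning mechanism under which
the focal exposures are exactly completely randomized, and we characterize the
largest possible size of this embedded experiment within a factor of two. We
then prove that, for average effects of fixed size, permutation tests attain the
error exponent of the best test of any kind, up to a squared logarithm of the
population size and a constant inflation of the effect. The general mechanisms
can be expensive to compute. For network experiments we give linear-time
mechanisms, one of which has nearly optimal size on every network when exposure
is defined by a small threshold.
\end{abstract}

\section{Introduction}

A completely randomized experiment is easy to analyze. Its randomization test is
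a permutation test, and the same permutations support inference on bounded
effects, quantiles of effects and average effects \citep{caughey,wuding}.
Interference removes this structure. The exposures of different units have
unequal probabilities and depend on shared treatments, so a permuted exposure
vector may be one that the design could never have produced.

\citet{aronow} and \citet{athey} obtained valid tests by restricting attention
to focal units. \citet{bft} allowed those units to be drawn after the
assignment, through a conditioning mechanism. They found that in a two-stage
design a suitable draw cancels the unequal exposure probabilities and leaves a
permutation test. Their construction for a network with threshold exposures did
not have this property, and they identified the choice of powerful mechanisms
beyond two-stage designs as a remaining difficulty. Later permutation results
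rely on symmetries of particular designs \citep{xubasse,bdft,lsz}. Two general
questions have remained: when can an experiment with interference be reduced to
a completely randomized one, and how much is lost by doing so?

We address both questions with no assumption on the design or the exposure
mapping. First, we construct a mechanism whose focal exposures are independent
fair coins (Theorem~\ref{th:main}). Each unit is focal with probability at least
its expected overlap given the exposures of all other units. Thus randomness
that is present one unit at a time can always be made joint and exact. This
determines the size of the largest embedded experiment within a factor of two
(Theorem~\ref{th:size}).

Second, we compare permutation tests with all other tests. Suppose that some
test detects an average effect $\eps$ among $N$ units with error probability
$e^{-n}$. We show that the experiment then contains a completely randomized
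experiment on the order of $\eps^2n/\log^2N$ units, and that these units
represent the population to accuracy $O(\eps)$ (Theorem~\ref{th:power}). At least
one logarithmic factor is necessary.

Finally, we turn to networks. The threshold example of \citet{bft} admits a
permutation test whose focal units are selected in linear time. Under Bernoulli
assignment and for small thresholds, its size is within logarithmic factors of
the optimum on every network (Theorem~\ref{th:threshold}). For majority
exposures on regular graphs without four-cycles, a fixed fraction of all units
can be permuted, however large the degree (Theorem~\ref{th:majority}).

\section{General Results for Permutation Mechanisms}

\subsection{Embedded experiments}

There are $N\ge2$ units, and the assignment $Z\in\{0,1\}^N$ has a known
distribution. Unit $i$ receives exposure $W_i=h_i(Z)$ in a finite set $\Hset$,
and its observed outcome is $Y_i(W_i)$, where the potential outcomes $Y_i(e)$ are
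fixed \citep{aronowsamii}. For two exposures $a$ and $b$, the null hypothesis is
\[
H_0:\ Y_i(a)=Y_i(b)\quad(i=1,\ldots,N).
\]
A conditioning mechanism draws a discrete random variable $\C$ from a
distribution $m(\C\mid Z)$ that does not involve the outcomes. The value of $\C$
determines a set $\U$ of focal units. Subscripts such as $W_\U$ and $W_{-i}$
denote subvectors, $\Ent$ is Shannon entropy, and logarithms are natural unless a
base is shown.

\begin{definition}
A conditioning mechanism is fair if, given $\C$, the vector $W_\U$ is uniform on
$\{a,b\}^{\U}$. The permutation capacity $\kappa$ of the experiment is the
supremum of $E|\U|$ over fair mechanisms.
\end{definition}

Under a fair mechanism, condition also on the number of focal units exposed to
$b$. The focal units then form a completely randomized experiment, whatever the
potential outcomes. In particular, permuting $W_\U$ gives a test of $H_0$ that is
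valid at every level, for any statistic based on the focal units.

Little is lost by requiring fairness. Suppose that, given $\C$, the vector $W_\U$
is uniform over the arrangements of $n_a$ copies of $a$ and $n_b$ copies of $b$.
Draw uniformly a set of $\min(n_a,n_b)$ disjoint unordered pairs, each containing
both exposures. Given the pairs, all their orientations are equally likely, so
keeping the lower-indexed unit of each pair is a fair mechanism. Conversely, $k$
fair coins have an expected smaller arm of at least $(k-k^{1/2})/2$. The best
expected size of the smaller arm in any such permutation test therefore lies
between $(\kappa-\kappa^{1/2})/2$ and $\kappa$.

\subsection{A mechanism for every experiment}\label{sec:sort}

Let $\Lset\subseteq\Hset$ contain the exposures to be compared; usually
$\Lset=\{a,b\}$. We first choose a target vector $x\in\Lset^N$, and we retain
only units whose exposures agree with it. If the distribution of the retained
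set is the same for all $x$, then that set reveals nothing about a randomly
chosen target. The following recursion achieves this.

Let $\mu_0$ be the probability mass function of $W$. For $t=1,\ldots,N$, define
$\mu_t$ on $\{0,1\}^t\times\Hset^{N-t}$ by
\begin{equation}\label{eq:sort}
\mu_t(u,1,w)=\min_{e\in\Lset}\mu_{t-1}(u,e,w),\qquad
\mu_t(u,0,w)=\sum_{e\in\Hset}\mu_{t-1}(u,e,w)-\mu_t(u,1,w),
\end{equation}
where $u\in\{0,1\}^{t-1}$ and $w\in\Hset^{N-t}$.

\begin{theorem}\label{th:main}
Fix $x\in\Lset^N$, and carry out the following steps for $t=1,\ldots,N$:
\begin{enumerate}
\item if $W_t\ne x_t$, set $U_t=0$;
\item if $W_t=x_t$, set $U_t=1$ with probability
$\mu_t(U_{<t},1,W_{>t})/\mu_{t-1}(U_{<t},W_t,W_{>t})$, and set $U_t=0$ otherwise.
\end{enumerate}
Let $\U=\{t:U_t=1\}$. Then $W_\U=x_\U$, the distribution of $\U$ does not depend
on $x$, and
\begin{equation}\label{eq:overlap}
\pr(i\in\U)\ \ge\ E\Big\{\min_{e\in\Lset}\pr(W_i=e\mid W_{-i})\Big\}
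\quad(i=1,\ldots,N).
\end{equation}
If $x$ is drawn from any distribution independently of $Z$, then $x$ and $\U$ are
independent. In particular, if $\Lset=\{a,b\}$ and $x$ is uniform, then $\C=\U$
is a fair mechanism.
\end{theorem}

The target can come from any classical design, including a blocked or multi-arm
design. The retained data are distributed as if that design had been run without
interference and some outcomes were missing independently of its assignment.

\begin{example}
Let $N=2$, with $\pr(aa)=\pr(bb)=0.4$ and $\pr(ab)=\pr(ba)=0.1$. If unit 1
agrees with its target, it is retained with probability $1/4$ when $W_1=W_2$ and
with probability one otherwise. Unit 2 is retained whenever it agrees with its
target. For each of the four targets, $\U$ equals $\emptyset$, $\{1\}$, $\{2\}$
and $\{1,2\}$ with probabilities $0.4$, $0.1$, $0.4$ and $0.1$.
\end{example}

\subsection{The largest embedded experiment}

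The bound \eqref{eq:overlap} vanishes when other units reveal $W_i$, as siblings
do in a two-stage design. The remedy is to discard some units first. Let a
preliminary conditioning event $\C$ determine a set $\V$ of candidates, and put
\[
\omega=\sup E\Big\{\sum_{i\in\V}\ \min_{e\in\{a,b\}}
\pr(W_i=e\mid W_{\V\setminus\{i\}},\C)\Big\},
\]
with the supremum over all conditioning mechanisms.

\begin{theorem}\label{th:size}
For every design and exposure mapping, $\omega\le\kappa\le2\omega$, and neither
constant can be improved. Moreover, if a conditioning mechanism has
$W_\V\in\{a,b\}^\V$ almost surely, then
\begin{equation}\label{eq:entropy}
\Ent(W_\V\mid\C)\le\kappa\{1+\log(N/\kappa)\}.
\end{equation}
\end{theorem}

The substantive inequality is $\kappa\ge\omega$. It says that any conditioning
mechanism, for example that of \citet{athey} or \citet{puelz}, can be refined
into a fair one whose expected size is at least its total overlap. When $a$ and
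$b$ are the only exposures, entropy also determines the capacity up to a
logarithm: $\kappa\log2\le\Ent(W)\le\kappa\{1+\log(N/\kappa)\}$.

\section{Power Relative to Arbitrary Tests}

\subsection{A representative embedded experiment}

A large focal set need not give a powerful test, because it may miss the units
that respond. We therefore measure power against all alternatives with a given
average effect, $\tau=N^{-1}\sum_i\{Y_i(b)-Y_i(a)\}$. For potential outcomes in
$[0,1]$, define
\[
R(\eps)=\inf_\varphi\Big\{\sup_{H_0}E(\varphi)
+\sup_{\tau\ge\eps}E(1-\varphi)\Big\}.
\]
The infimum is over all tests $\varphi$ based on $Z$ and the $N$ observed
outcomes. They need not be randomization tests.

\begin{theorem}\label{th:power}
Take any design and exposure mapping, let $0<\eps\le1/200$, and put
\[
n=\log\{1/R(\eps)\},\qquad \ell=\log(2N),\qquad
M=\lfloor\eps^2n/(3\ell^2)\rfloor .
\]
There is a fair mechanism such that, for every $y\in[0,1]^N$ with mean $\bar y$,
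\begin{equation}\label{eq:rep}
\pr\big\{|\U|\ge M/3\ \text{ and }\
|\Ave(y_i\mid i\in\U)-\bar y|\le50\eps\big\}\ \ge\ 1-10\exp(-2\eps^2M).
\end{equation}
\end{theorem}

The mechanism depends only on $\eps$, the design and the exposure mapping. Let
$T$ be the mean outcome of focal units exposed to $b$ minus that of focal units
exposed to $a$, with $T=0$ if either group is empty. Define $R_{\rm perm}$ in the
same way as $R$, but allowing only permutation tests of $T$ under fair
mechanisms.

\begin{corollary}\label{cor:power}
Let $\delta=\exp(-\eps^2M/6)$. Under the mechanism of Theorem~\ref{th:power},
$\pr(|T-\tau|>102\eps)\le26\delta$ for all potential outcomes in $[0,1]$. If
$\tau\ge104\eps$, the permutation p-value is at most $2\delta$ with probability
at least $1-26\delta$. Consequently,
\[
R(104\eps)\ \le\ R_{\rm perm}(104\eps)\ \le\
29\,R(\eps)^{\eps^4/(18\ell^2)}.
\]
\end{corollary}

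For instance, consider a sequence of experiments and a constant $c>0$. If every
fixed average effect can be detected with error $\exp(-N^{c-o(1)})$ by some
method, then the same is true of a permutation test on focal units. The
unweighted focal difference in means also estimates $\tau$ to any fixed accuracy
with that error probability.

\subsection{Limits of the comparison}

Some logarithmic loss is unavoidable.

\begin{example}
Let the units be the $N=q^2$ points of the affine plane over a field with $q$
elements. Draw an ordered pair of distinct parallel lines uniformly. Expose the
first line to $a$, the second to $b$, and the remaining points to a third
exposure. A uniform line has the first- and second-order inclusion probabilities
of a simple random sample of size $q$. The difference between the two line means
is thus unbiased for $\tau$ with variance at most $1/q$, and Chebyshev's
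inequality gives $R(\eps)\le8/(\eps^2q)$. Yet a fair mechanism has at most two
focal units, since three points cannot admit both of the patterns $aaa$ and
$aab$. Hence $\ell^2$ in Theorem~\ref{th:power} cannot be replaced by $o(\ell)$.
\end{example}

The theorem also does not assert efficiency against effects that shrink with
$N$. If the exposures are the $N=2^k-1$ nontrivial parities of $k$ fair coins,
they are pairwise independent and $\tau$ can be estimated at rate $N^{-1/2}$,
although $\kappa\le k$.

\section{Interference in networks}

\subsection{General exposures under independent assignment}

Recursion \eqref{eq:sort} may take exponential time. In network experiments we
can often avoid it by conditioning on enough treatments to make the candidates
independent.

\begin{proposition}\label{prop:local}
Let the $Z_j$ be independent. Suppose that $h_i$ depends only on $Z_{\Gamma_i}$,
that each $j$ belongs to at most $\Delta$ of the sets $\Gamma_i$, and that
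$\pr(W_i=a)\ge\pi$ and $\pr(W_i=b)\ge\pi$ for all $i$. Proceed as follows:
\begin{enumerate}
\item make each unit a candidate independently with probability $\pi/(2\Delta)$,
and call $j$ shared if $j\in\Gamma_i$ for at least two candidates $i$;
\item form $Z'$ from $Z$ by redrawing every coordinate that is not shared;
\item take as focal the candidates with $\{h_i(Z),h_i(Z')\}=\{a,b\}$.
\end{enumerate}
Then $\C=\U$ is a fair mechanism, and $\pr(i\in\U)\ge\pi^3/(2\Delta)$ for all $i$.
\end{proposition}

This takes one pass through the sets $\Gamma_i$ and two evaluations of each
candidate's exposure. The order $N/\Delta$ is the best possible in general, since
$\kappa\le N/\Delta$ when blocks of $\Delta$ units share one exposure.

\subsection{Threshold exposures}

Let $\Nb_i$ be the set of neighbours of unit $i$, with $i\notin\Nb_i$, and fix an
integer $r\ge1$. A control unit has exposure $b$ if at least $r$ of its
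neighbours are treated, and exposure $a$ otherwise. Treated units have a third
exposure. Up to the handling of ties, this is the network example in the
supplement of \citet{bft}. The case $r=1$ compares some treated neighbour with
none.

For a treatment probability $0<p\le1/2$, put
\[
\lambda=\min\big(p\max_i|\Nb_i|,\ 2r+16\log N\big),\qquad s=1/(2r+4\lambda),
\]
and call unit $i$ eligible if $p|\Nb_i|\le\lambda$.

\begin{theorem}\label{th:threshold}
Select focal units as follows:
\begin{enumerate}
\item independently mark each treated unit with probability $s$ and each control
unit with probability $sp/(1-p)$;
\item call $i$ a witness for a marked unit $j$ if $i$ is an eligible unmarked
control, $j$ is the only marked member of $\Nb_i$, and exactly $r-1$ members of
$\Nb_i\setminus\{j\}$ are treated;
\item for each marked unit that has a witness, choose one of its witnesses
uniformly as focal.
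\end{enumerate}
Under Bernoulli$(p)$ assignment or complete randomization, permuting the focal
exposures gives a valid test of $H_0$. Under Bernoulli$(p)$ assignment the
mechanism is fair, and on every network
\[
\kappa\ \le\ 8(r+2\lambda)^2\log_2(e/p)\,E|\U|+2/N .
\]
\end{theorem}

The selection takes time linear in the number of units and edges. For fixed $r$,
the approximation factor is $O\{\log^2N\,\log(1/p)\}$ on every network. It is
$O\{\log(1/p)\}$ if expected numbers of treated neighbours are bounded.

With large thresholds, the general mechanism can retain many more units than
these local constructions guarantee.

\begin{theorem}\label{th:majority}
Let the network be an undirected $d$-regular graph without four-cycles, with $d$
odd. Under Bernoulli$(1/2)$ assignment and the majority threshold $r=(d+1)/2$,
we have $\kappa\ge N/600$.
\end{theorem}

The constant does not depend on $d$. The focal exposures are exactly
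independent, even though an average treatment enters the neighbourhoods of order
$d$ focal units.

\subsection{Comparison with existing methods}

The permutation tests of \citet{bft}, \citet{xubasse}, \citet{bdft} and
\citet{lsz} cover two-stage, composite, group formation and saturation designs.
They remain the natural choices there. Indeed, the spillover test of \citet{bft}
has the largest possible arms: two focal units that can be permuted to different
exposures must live in different households, and that test uses every household.
The biclique tests of \citet{puelz} and the pairwise tests of \citet{zhong} apply
to general designs, but they do not yield a completely randomized experiment on
the focal units. Constructions that give each focal unit or module its own
neighbourhood \citep{athey,huang} provide at most $N/d$ disjoint neighbourhoods
on a $d$-regular graph. Theorem~\ref{th:majority} exceeds this by a factor of
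order $d$.

Several ingredients of the proofs are borrowed. For a uniform distribution on a
family of binary vectors, \eqref{eq:sort} is the shifting operation of
\citet{alon} and \citet{frankl}. The proof of \eqref{eq:overlap} extends the
shifting proof by \citet{haussler} of the edge-density bound of \citet{hlw}.
Those results produce one set of coordinates on which every pattern is possible.
A test needs a decomposition of the entire distribution into parts on which every
pattern is equally likely, and the target vector supplies it. Retaining
observations that agree with a target is familiar from off-policy evaluation
\citep{li}, and \citet{kandiros} draw desired exposures when designing an
experiment. The proof of Theorem~\ref{th:power} uses the multiplicative-weights
argument of \citet{freund}. Its closest combinatorial relative is the bound of
\citet{ahhm} for partial concept classes, which also loses a squared logarithm
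but gives no representativeness.

\section{Discussion}

The reduction that \citet{bft} found for households is available in general. Its
size is governed by overlap, and for effects of fixed size it preserves the
optimal error exponent up to logarithms. Two limitations remain. The mechanisms
in Theorems~\ref{th:main}, \ref{th:power} and \ref{th:majority} are finite
constructions, but we do not know how to run them in polynomial time. An
efficient version of Theorem~\ref{th:majority} would be especially useful. Also,
the constants in Theorem~\ref{th:power} are too large for power calculations, and
we have not determined the best powers of $\eps$ and $\log N$.

\appendix
\section{Proofs of theorems and statements}

We write $\eta(p)=-p\log p-(1-p)\log(1-p)$, so that $\eta(p)\le p\log(e/p)$. We
use two standard inequalities.

The first is due to \citet{hoeffding}. The mean of $k$ independent variables with
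values in an interval of length one exceeds its expectation by $\eps$ or more
with probability at most $\exp(-2k\eps^2)$. The same holds for sampling without
replacement.

The second is the regret bound for exponential weights \citep[Theorem~2.2]{cbl}.
Given a nonempty finite set $S$ and a number of rounds $k$, there is a rule that
chooses a distribution $\nu_j$ on $S$ from $f_1,\ldots,f_{j-1}$ such that, for all
functions $f_1,\ldots,f_k:S\to[0,1]$,
\begin{equation}\label{eq:regret}
\frac1k\sum_{j=1}^k\nu_j(f_j)\le\min_{\sigma\in S}\frac1k\sum_{j=1}^kf_j(\sigma)
+\Big(\frac{\log|S|}{2k}\Big)^{1/2}.
\end{equation}
Here $\nu(f)$ denotes the mean of $f$ under $\nu$.

\subsection{Proof of Theorem~\ref{th:main}}

We show by induction that $(U_{\le t},W_{>t})$ has mass function $\mu_t$ for
every $x$. This is true for $t=0$. If it is true for $t-1$, then
\[
\pr(U_{<t}=u,\,U_t=1,\,W_{>t}=w)
=\mu_{t-1}(u,x_t,w)\,\frac{\mu_t(u,1,w)}{\mu_{t-1}(u,x_t,w)}=\mu_t(u,1,w).
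\]
The ratio is at most one because $x_t\in\Lset$. If its denominator vanishes, the
first and last expressions are both zero. Subtracting from
$\pr(U_{<t}=u,W_{>t}=w)$ gives the formula for $U_t=0$. Hence
$(U_1,\ldots,U_N)$ has mass function $\mu_N$, which does not involve $x$.

By construction $W_\U=x_\U$. If $x$ is random and independent of $Z$, the
conditional distribution of $\U$ given $x$ is constant, so the two are
independent. This proves the last two assertions.

To prove \eqref{eq:overlap}, define for $v\in[0,\infty)^{\Hset}$
\[
\psi_1(v)=\min_{e\in\Lset}v(e),\qquad
\psi_0(v)=\sum_{e\in\Hset}v(e)-\psi_1(v)=\max_{e\in\Lset}\sum_{e'\ne e}v(e').
\]
These are the two operations in \eqref{eq:sort}. Both are nondecreasing in every
coordinate of $v$.

Fix $i$. For $0\le t<i$, let $O_t$ be obtained from $\mu_t$ by minimizing over
values in $\Lset$ of coordinate $i$, and then summing over all other coordinates.
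Then $O_0$ is the right side of \eqref{eq:overlap}, and $O_{i-1}=\pr(U_i=1)$. It
suffices to show that $O_t\ge O_{t-1}$ for $1\le t<i$.

Fix all coordinates except $t$ and $i$. Let $v_f(e)$ be the value of $\mu_{t-1}$
with $e$ in position $t$ and $f$ in position $i$, and put
$v_*(e)=\min_{f\in\Lset}v_f(e)$. These fixed coordinates contribute
$\sum_ev_*(e)$ to $O_{t-1}$. Their contribution to $O_t$ is
\[
\min_{f\in\Lset}\psi_1(v_f)+\min_{f\in\Lset}\psi_0(v_f)
\ \ge\ \psi_1(v_*)+\psi_0(v_*)=\sum_ev_*(e).
\]
Summing over the fixed coordinates completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:size}}

Given a preliminary event $\C$, apply Theorem~\ref{th:main} to the conditional
distribution of $W_\V$, with $\Lset=\{a,b\}$ and a uniform target. The mechanism
with event $(\C,\U)$ is fair, and summing \eqref{eq:overlap} gives
$\kappa\ge\omega$. Conversely, take a fair mechanism and $\V=\U$. Every term in
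the definition of $\omega$ is then $1/2$, so $\omega\ge\kappa/2$.

For independent fair exposures, $\kappa=N$ and $\omega=N/2$. Next let $W$ be
uniform on the $N+1$ vectors in $\{a,b\}^N$ with at most one $b$. No two units can
show the pattern $bb$, so $\kappa\le1$. Taking all units as candidates gives
$\omega\ge N/(N+1)$. Thus both constants are sharp.

If only $a$ and $b$ occur on $\V$, then $\psi_1$ and $\psi_0$ are the minimum and
maximum of two numbers. Each step of \eqref{eq:sort} then rearranges the
probabilities, and so preserves entropy. Put $k=E|\U|$. Subadditivity of entropy
and concavity of $\eta$ give
\[
\Ent(W_\V\mid\C)=\Ent(\U\mid\C)\le N\eta(k/N)\le k\{1+\log(N/k)\}.
\]
The last expression is increasing on $[0,N]$, with value zero at zero, and
$k\le\kappa$. \qed

\subsection{Proof of Theorem~\ref{th:power}}

Let $\Omega=\{1,\ldots,N\}\times\{a,b\}$, let $\rho$ be the uniform distribution
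on $\Omega$, and let $S=\{(i,W_i):W_i\in\{a,b\}\}$ be the set of observed pairs.
We first show that $S$ rarely misses a large set. We then put weights on $S$ that
resemble $\rho$, sample from those weights, and apply Theorem~\ref{th:main} to the
sample.

\begin{lemma}\label{lem:hit}
If $B\subseteq\Omega$ and $\rho(B)\ge\eps$, then
$\pr(S\cap B=\emptyset)\le R(\eps)$.
\end{lemma}

\begin{proof}
The set $D$ of units appearing in $B$ has $|D|\ge\eps N$. For each $i\in D$ choose
$x_i$ with $(i,x_i)\in B$. Set $Y_i(b)=1$ for $i\in D$, and set all other
potential outcomes to zero. Then $\tau\ge\eps$. Form a second schedule by
replacing $Y_i(x_i)$, for each $i\in D$, with that unit's outcome under the other
member of $\{a,b\}$. The second schedule satisfies $H_0$. The two produce the same
data whenever $S\cap B=\emptyset$, so the two error probabilities of any test sum
to at least the probability of that event.
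\end{proof}

Taking $B$ to be the complement of an attainable $S$ shows that $R(\eps)>0$, so
$n$ is finite. Put $\beta=\exp(-\eps^2n/\ell)$.

\begin{lemma}\label{lem:weights}
There is a randomized rule that, given $Z$, either abstains or returns a
distribution $\nu$ on $S$, and that satisfies, for every $Q\subseteq\Omega$,
\[
\pr\{\text{the rule abstains, or }\nu(Q)>\rho(Q)+2\eps\}\le2\beta .
\]
\end{lemma}

\begin{proof}
Consider the game in which one player chooses a deterministic rule, the other
chooses $Q$, and the loss is the displayed probability. There are finitely many
sets $Q$. Since $Z$ has finite range, there are also finitely many distinct loss
vectors. By the minimax theorem, it suffices to find, for each distribution $\Pi$
of $Q$, a rule with average loss at most $2\beta$.

Call an assignment bad if every distribution $\nu$ on its set $S$ satisfies
\[
\Pi\{Q:\nu(Q)>\rho(Q)+2\eps\}>\beta .
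\]
This includes the case $S=\emptyset$. Abstain at bad assignments, and elsewhere
return a $\nu$ that violates the inequality. The average loss is at most
$\pr(\text{bad})+\beta$, so it remains to show that $\pr(\text{bad})\le\beta$.

Let $k=\lceil\ell/(2\eps^2)\rceil$. Draw $Q_1,\ldots,Q_k$ from $\Pi$,
independently of each other and of $Z$, and define
\[
f(\sigma)=\frac1k\sum_{j=1}^k\iv(\sigma\in Q_j),\qquad
B=\{\sigma\in\Omega:f(\sigma)\le\rho(f)+\eps\}.
\]
If $\rho(f)+\eps\ge1$, then $B=\Omega$. Otherwise Markov's inequality gives
$\rho(B)\ge\eps/\{\rho(f)+\eps\}\ge\eps$. As $B$ is independent of $Z$,
Lemma~\ref{lem:hit} gives $\pr(S\cap B=\emptyset)\le e^{-n}$.

Now fix a bad assignment with $S\ne\emptyset$, and run exponential weights on $S$
with the indicators of $Q_1,\ldots,Q_k$. Since $\nu_j$ depends only on earlier
draws, with probability at least $\beta^k$ we have $\nu_j(Q_j)>\rho(Q_j)+2\eps$
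for all $j$. The last term of \eqref{eq:regret} is at most $\eps$. On this event,
therefore, $f>\rho(f)+\eps$ throughout $S$, and $S\cap B=\emptyset$. If
$S=\emptyset$, that conclusion always holds. Hence
$\beta^k\pr(\text{bad})\le e^{-n}$. Finally $k+1\le\ell/\eps^2$, so
$e^{-n}\le\beta^{k+1}$.
\end{proof}

If $\eps^2M<1$, the right side of \eqref{eq:rep} is negative. Assume therefore
that $\eps^2M\ge1$, and put $\gamma=\beta^{1/3}$. The definition of $M$ gives
\begin{equation}\label{eq:gamma}
\gamma\le(2N)^{-M}\le e^{-M},\qquad 2\gamma\le2/M\le\eps .
\end{equation}

\paragraph{The mechanism.}
Apply the rule of Lemma~\ref{lem:weights} once. If it abstains, return
$\U=\emptyset$. Otherwise proceed in rounds, with fresh randomness in each. Let
$\mathcal E_j$ be the event that round $j$ is reached. If
$\pr(\mathcal E_j)<\gamma$, stop and return $\U=\emptyset$. If not, do the
following.
\begin{enumerate}
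\item Draw $\sigma_t=(i_t,e_t)$, $t=1,\ldots,M$, independently from $\nu$. Thus
$e_t=W_{i_t}$.
\item Apply Theorem~\ref{th:main} to $(e_1,\ldots,e_M)$, using its conditional
distribution given $\mathcal E_j$ and $(i_1,\ldots,i_M)$, with a uniform target
$x\in\{a,b\}^M$. This distribution averages over $Z$ and $\nu$. Let $J$ be the
set of retained positions.
\item If $|J|\ge(1/2-13\eps)M$, stop and return $\U=\{i_t:t\in J\}$, with
$\C=(j,i_1,\ldots,i_M,J)$. Otherwise go to the next round.
\end{enumerate}
Given $\mathcal E_j$, the units $i_1,\ldots,i_M$ and $J$, the vector $e_J$ is
uniform on $\{a,b\}^J$. The decision to stop depends only on $J$, so the
mechanism is fair. Positions that hold the same unit have equal exposures, so at
most one of them is in $J$. A successful round therefore has $|\U|=|J|\ge M/3$.

\paragraph{Each round succeeds with probability at least one half.}
Fix a round with $\pr(\mathcal E_j)\ge\gamma$, and write $\pr_j$ and $E_j$ for
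probability and expectation given $\mathcal E_j$. Fix a position $t$. The draws
are independent given $\nu$, so the distribution of $\sigma_t$ given
$\sigma_{-t}=v$ is $\bar\nu_v=E_j(\nu\mid\sigma_{-t}=v)$. Choose a set $Q_v$ that
attains the total variation distance, so that
$\TV(\bar\nu_v,\rho)=\bar\nu_v(Q_v)-\rho(Q_v)$. These sets are nonrandom, and
there are at most $(2N)^M$ of them. By Lemma~\ref{lem:weights} and
\eqref{eq:gamma},
\begin{align*}
E_j\{\TV(\bar\nu_{\sigma_{-t}},\rho)\}
&=E_j\{\nu(Q_{\sigma_{-t}})-\rho(Q_{\sigma_{-t}})\}\\
&\le2\eps+\sum_v\pr_j\{\nu(Q_v)>\rho(Q_v)+2\eps\}\\
&\le2\eps+(2N)^M\,2\beta/\gamma\ \le\ 2\eps+2\gamma\ \le\ 3\eps .
\end{align*}
Any distribution $\bar\nu$ on $\Omega$ satisfies
\[
\sum_i\min_e\bar\nu(i,e)\ \ge\
\frac12-\sum_{i,e}\Big\{\frac1{2N}-\bar\nu(i,e)\Big\}_+
=\frac12-\TV(\bar\nu,\rho).
\]
Averaging \eqref{eq:overlap} over $(i_1,\ldots,i_M)$ now gives
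\[
\pr_j(t\in J)\ge E_j\Big\{\sum_i\min_e\bar\nu_{\sigma_{-t}}(i,e)\Big\}
\ge\frac12-3\eps .
\]
Let $A=\{t:e_t=x_t\}$. Then $J\subseteq A$ and $|A|$ is Binomial$(M,1/2)$, so
$E_j|A\setminus J|\le3\eps M$. By Markov's inequality, $|A\setminus J|>12\eps M$
has probability at most $1/4$. By Hoeffding's inequality, $|A|<(1/2-\eps)M$ has
probability at most $e^{-2}<1/4$. Outside these two events the round succeeds.

It follows that the number of rounds is bounded, that
$\sum_j\pr(\mathcal E_j)\le2$, and that $\pr(\U=\emptyset)\le2\beta+\gamma$.

\paragraph{The focal units are representative.}
Fix $y\in[0,1]^N$ and view it as a function on $\Omega$, so that
$\rho(y)=\bar y$. Let $\mathcal G$ be the event that the rule returns $\nu$ with
$\nu(y)>\bar y+3\eps$. If $\pr(\mathcal G)>0$, then $E(\nu\mid\mathcal G)$ is
farther than $3\eps$ from $\rho$ in total variation. For some $Q$, therefore,
\[
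3\eps<E\{\nu(Q)-\rho(Q)\mid\mathcal G\}\le2\eps+2\beta/\pr(\mathcal G).
\]
Thus $\pr(\mathcal G)\le2\beta/\eps$. Applying this also to $1-y$ shows that
$|\nu(y)-\bar y|>3\eps$ has probability at most $4\beta/\eps$.

Within a round, and conditionally on everything before it, the variables
$X_t=\iv(t\in A)(y_{i_t}-\bar y)$ are independent. They lie in
$[-\bar y,1-\bar y]$ and have mean $\{\nu(y)-\bar y\}/2$. Except with conditional
probability $3\exp(-2\eps^2M)$,
\begin{equation}\label{eq:good}
\Big|\sum_tX_t\Big|\le\frac M2|\nu(y)-\bar y|+\eps M,\qquad
|A|\le(1/2+\eps)M .
\end{equation}
The probability that \eqref{eq:good} fails in some executed round is thus at most
$6\exp(-2\eps^2M)$. In a successful round where \eqref{eq:good} holds,
$|A\setminus J|\le14\eps M$. If also $|\nu(y)-\bar y|\le3\eps$, then
\[
\Big|\sum_{t\in J}(y_{i_t}-\bar y)\Big|\le(1.5+1+14)\eps M\le50\eps|J| .
\]
The total failure probability is at most
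$2\beta+\gamma+4\beta/\eps+6\exp(-2\eps^2M)$. By \eqref{eq:gamma}, each of the
first three terms is at most $\gamma\le e^{-M}$. This proves \eqref{eq:rep}. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

We may assume $M\ge1$, since otherwise the claims are trivial. Apply
\eqref{eq:rep} to $Y(a)$ and to $Y(b)$. Except with probability $20\delta$, there
are $k\ge M/3$ focal units and both focal means of potential outcomes are within
$50\eps$ of their population values. Given such a $\C$, both arms contain at least
$k/4$ units, except with probability $2e^{-k/8}\le2\delta$. Given the arm sizes,
each arm is a simple random sample of at least $M/12$ focal units. Its mean is
therefore within $\eps$ of the corresponding focal mean, except with probability
$2\delta$. Altogether $|T-\tau|\le102\eps$, except with probability $26\delta$.

On that event, $\tau\ge104\eps$ implies $T\ge2\eps$. A permuted statistic can
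reach $2\eps$ only if its $b$ arm exceeds the pooled observed mean by at least
$\eps$, or its $a$ arm falls below that mean by at least $\eps$. Each has
permutation probability at most $\delta$, so the p-value is at most $2\delta$. The
test that rejects at this threshold has total error at most $28\delta$. Finally,
$\delta\le\exp(\eps^2/6)R(\eps)^{\eps^4/(18\ell^2)}$ and
$28\exp(\eps^2/6)\le29$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Condition on the candidate set and the shared treatments. The pairs
$(h_i(Z),h_i(Z'))$ of different candidates depend on disjoint sets of remaining
coordinates, so they are independent. Each pair is exchangeable. Given which
pairs consist of one $a$ and one $b$, their orders are independent fair coins.
This remains true after averaging over everything except $\U$.

The inclusion bound is a nonadaptive form of the revealment argument of
\citet{ss}. Condition on $i$ being a candidate, and let $S$ be the set of shared
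members of $\Gamma_i$. It is independent of $Z$, and $\pr(j\in S)\le\pi/2$ for
every $j$. Let $f=\iv(W_i=a)$ and $g=\iv(W_i=b)$ have means $\pi_a$ and $\pi_b$,
and orthogonal Hoeffding decompositions $f=\sum_Bf_B$ and $g=\sum_Bg_B$ over
subsets $B$ of $\Gamma_i$. Since $E(f\mid S,Z_S)=\sum_{B\subseteq S}f_B$, and
likewise for $g$, the probability that $i$ is focal equals
\[
2\pi_a\pi_b+2\sum_{B\ne\emptyset}\pr(B\subseteq S)E(f_Bg_B)
\ \ge\ 2\pi_a\pi_b-\pi(\pi_a\pi_b)^{1/2}\ \ge\ \pi^2 .
\]
The first inequality is Cauchy--Schwarz. Multiplying by $\pi/(2\Delta)$ gives the
result. \qed

\subsection{Proof of Theorem~\ref{th:threshold}}

\paragraph{Validity.}
Let $F$ be the marked set, and let $\C$ record $F$, the treatments outside $F$ and
the chosen witnesses. Given $F$ and the treatments outside it, the choice of
witnesses does not involve $Z_F$. A unit is a witness for at most one $j$. Its
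exposure is $b$ if $Z_j=1$ and $a$ if $Z_j=0$.

Under Bernoulli assignment, a unit is marked and treated with probability $sp$,
and marked and untreated with the same probability. Hence $Z_F$ is uniform given
$\C$, and the mechanism is fair. Under complete randomization, $\C$ fixes the
number of treated units in $F$. The probability of the marks depends on $Z_F$ only
through that number, so $Z_F$ and $W_\U$ are exchangeable given $\C$.

\paragraph{A lower bound on $E|\U|$.}
Let $\mathcal P_j$ be the event that some eligible $i$ with $j\in\Nb_i$ has
exactly $r-1$ treated units in $\Nb_i\setminus\{j\}$. Let $\mathcal P_j^0$ be the
event that some such $i$ is a control. Both depend only on $Z_{-j}$.

On $\mathcal P_j^0$, fix the first such control $i$. The set
$\{i\}\cup(\Nb_i\setminus\{j\})$ has $r-1$ treated units and at most $|\Nb_i|$
controls. It contains a mark with conditional probability at most
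\[
(r-1)s+2sp|\Nb_i|\le s(r+2\lambda)=1/2 .
\]
Unit $j$ is marked with probability $2sp$, independently of the treatments and
marks of all other units. Therefore $E|\U|\ge sp\sum_j\pr(\mathcal P_j^0)$.

Let $Z'$ be obtained by reversing the treatment of every marked unit. It has the
same distribution as $Z$. Given $Z$ in $\mathcal P_j$, fix the first unit $i$ that
qualifies. If $i$ is a control, then with probability at least $1/2$ neither $i$
nor any member of $\Nb_i\setminus\{j\}$ is marked. If $i$ is treated, then with
probability at least $s/2$ it is marked and no member of $\Nb_i\setminus\{j\}$ is.
In both cases $Z'$ lies in $\mathcal P_j^0$. Thus
$\pr(\mathcal P_j^0)\ge(s/2)\pr(\mathcal P_j)$, and
\begin{equation}\label{eq:lower}
E|\U|\ge\frac{s^2p}{2}\sum_j\pr(\mathcal P_j).
\end{equation}

\paragraph{An upper bound on $\kappa$.}
Let $I$ be the set of eligible units. Let $G$ be the vector of indicators that
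$i$ has at least $r$ treated neighbours, for $i\in I$. Changing $Z_j$ changes $G$
exactly on $\mathcal P_j$. By the chain rule and independence of the treatments,
\begin{align*}
\Ent(G)=\Ent(Z)-\Ent(Z\mid G)
&=\sum_j\{\eta(p)-\Ent(Z_j\mid G,Z_{<j})\}\\
&\le\sum_j\{\eta(p)-\Ent(Z_j\mid G,Z_{-j})\}=\eta(p)\sum_j\pr(\mathcal P_j).
\end{align*}
Let $\U^*$ be the focal set of any fair mechanism. Given its conditioning event,
$G$ is uniform on the coordinates in $\U^*\cap I$. Combining this with
\eqref{eq:lower},
\[
E|\U^*\cap I|\le\frac{\Ent(G)}{\log2}\le\frac2{s^2}\log_2(e/p)\,E|\U|
=8(r+2\lambda)^2\log_2(e/p)\,E|\U| .
\]
An ineligible unit has $p|\Nb_i|>2r+16\log N$. Chernoff's bound gives
$\pr(W_i=a)\le\exp(-p|\Nb_i|/8)\le N^{-2}$, and fairness gives
$\pr(i\in\U^*)\le2\pr(W_i=a)$. Ineligible units thus contribute at most $2/N$.
\qed

\subsection{Proof of Theorem~\ref{th:majority}}

Include each unit in a set $D$ with probability $1/2$, independently of all else.
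Take $\C=(D,Z_D)$ and $\V=\{i\in D:Z_i=0\}$. Only $a$ and $b$ occur on $\V$, so by
\eqref{eq:entropy} it suffices to bound $\Ent(W_\V\mid\C)$ from below. We show
that $W_\V$ carries a constant amount of information about each treatment outside
$D$.

Put
\[
\xi_j=2Z_j-1,\qquad
X_i=\iv(i\in\V)\,{\rm sign}\Big(\sum_{l\in\Nb_i}\xi_l\Big),\qquad
L_j=\sum_{i\in\Nb_j}X_i .
\]
Each $L_j$ is a function of $(\C,W_\V)$. Let $\theta$ be the probability that
$d-1$ independent fair signs sum to zero. Wallis' product gives
$1/2\le d\theta^2\le1$. For $i\in\Nb_j$,
\[
E(X_i\mid\xi_j)=\theta\xi_j/4,\qquad E(X_i^2\mid\xi_j)=1/4 .
\]
As there are no four-cycles, two distinct units have at most one common
neighbour. Hence, for distinct $i,i'\in\Nb_j$, the variables $X_i$ and $X_{i'}$
are independent given $\xi_j$ unless $i$ and $i'$ are adjacent. Each $i\in\Nb_j$
is adjacent to at most one such $i'$. Therefore
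${\rm var}(L_j\mid\xi_j)\le d/2$, and
$E(L_j^2)\le d^2\theta^2/16+d/2\le9d/16$.

The event $j\notin D$ is independent of $(\xi_j,L_j)$. With
$\hat\xi_j=E(\xi_j\mid\C,W_\V)$, it follows that
\[
E\{\iv(j\notin D)\hat\xi_jL_j\}=E\{\iv(j\notin D)\xi_jL_j\}=d\theta/8,\qquad
E\{\iv(j\notin D)L_j^2\}\le9d/32 .
\]
By Cauchy--Schwarz, $E\{\iv(j\notin D)\hat\xi_j^2\}\ge d\theta^2/18\ge1/36$.

Given $\C$, the treatments outside $D$ are independent fair coins, and $W_\V$ is
a function of them. Subadditivity of entropy and the inequality
$\log2-\eta\{(1+z)/2\}\ge z^2/2$ yield
\[
\Ent(W_\V\mid\C)=\Ent(Z\mid\C)-\Ent(Z\mid\C,W_\V)
\ge\frac12\sum_jE\{\iv(j\notin D)\hat\xi_j^2\}\ge\frac N{72}.
\]
Since $(1+\log600)/600<1/72$, inequality \eqref{eq:entropy} forces
$\kappa\ge N/600$. \qed

\end{document}
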